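# Mixtures of Hidden Markov Trees Need $\widetilde\Theta(L^{(r-2)/2})$ States for Worst-Case Sequences of Rank $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent guarantees for transformer-based masked diffusion models (MDMs) measure the complexity of the data by the size of an approximating mixture of hidden Markov trees. We ask whether this size can be read off the data one cut at a time. Suppose that at every cut of a length-$L$ sequence, the joint law of prefix and suffix has rank at most $r$. We show that $O(L^{(r-2)/2})$ hidden states suffice for any fixed KL accuracy and vocabulary, and that this exponent is optimal for every $r\ge3$. The lower bound holds even when any fixed number of cuts can be explained exactly and simultaneously with $r$ hidden states each. Below the threshold, a mixture of nearly exponentially many trees of arbitrary topologies captures at most one percent of the dependence among the tokens. For general probabilistic circuits, the optimal size is $\widetilde\Theta(L^{r/2})$. Transformer-based MDMs avoid this cost and learn the same distributions from a number of samples polynomial in both $L$ and $r$.

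## 1 Introduction

Masked diffusion models (Austin et al., 2021; Sahoo et al., 2024) generate a sequence by repeatedly filling in masked positions with a learned predictor. Without assumptions on the data, training this predictor takes exponentially many samples in the sequence length $L$.

Wu and Cai (2026) showed that latent structure removes this obstacle. If the data distribution $p^\star$ is close to a mixture of $R$ hidden Markov trees with $J$ states, a transformer-based MDM learns it from a number of samples polynomial in $L$, $J$, $R$ and the vocabulary size. To use this result, one must know how large $J$ and $R$ have to be. These are properties of an unobserved global model.

There is a natural local test. Cutting an edge of a $J$-state hidden Markov tree splits the tokens into two groups that are independent given a $J$-valued variable. In particular, their joint law has rank at most $J$. For models with signed parameters, the rank test is complete: factorizations of the individual cuts can always be assembled into one tensor network with the same ranks (Grasedyck, 2010). Hidden states require nonnegative parameters, and the variables that explain different cuts need not be compatible. We therefore ask:

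> *If every cut of a sequence can be explained by $r$ hidden states, how large must a mixture of hidden Markov trees be to approximate the whole sequence?*

### 1.1 Main contributions

Fix $r\ge3$, a vocabulary of size at least $8r^2$, and a KL accuracy. We prove that the number of states needed in the worst case is
$$J=\widetilde\Theta\big(L^{(r-2)/2}\big).$$
Thus a sequence may need only three states at each cut and about $\sqrt L$ states overall.

The upper bound uses a single chain and assumes only that the cuts have linear rank at most $r$. The lower bound allows every topology and nearly exponentially many components. So neither nonnegative factorizations of the cuts nor mixing over trees improves the exponent. The same proof determines, up to logarithmic factors, the size of the smallest approximating probabilistic circuit.

We also show that the end-to-end guarantee for MDMs survives with rank in place of the number of states. On our hard instances, this lowers the certified sample size from $L^{\Omega(r)}$ to $(Lr)^{O(1)}$.

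### 1.2 Related work

**Realization of hidden Markov models.** Gilbert (1959) raised the question of whether every stationary process of finite rank has a finite hidden Markov model (HMM). The answer is no (Fox and Rubin, 1968; Jaeger, 2000), and the exact criterion is the existence of an invariant polyhedral cone (Heller, 1965). Quantitative bounds for exact, time-homogeneous realizations appear in Benvenuti and Farina (2004) and Fanizza et al. (2024). Marzen and Crutchfield (2017) study deterministic coarse-graining of predictive states. Our upper bound combines an approximate form of Heller's construction with optimal polytope approximation (Bronshtein and Ivanov, 1975; Naszódi et al., 2020). We know of no earlier matching bounds for approximate realization.

**Signed versus nonnegative models.** Glasser et al. (2019) and Loconte et al. (2024) separate signed from nonnegative models for exact representation. Chattopadhyay et al. (2020) separate approximate rank from approximate nonnegative rank. These results, like the circuit lower bounds of Martens and Medabalimi (2014) and Chattopadhyay et al. (2021), rest on bipartitions that are hard to factor. In our instance, every prefix cut has nonnegative rank at most $r$. Closer to our setting are the sequential separations between quantum and classical memory of Galvão and Hardy (2003) and Gao et al. (2022), in which the classical model reads its input in a prescribed order.

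**Techniques.** Our test function is a product of rotations, as in Galvão and Hardy (2003) and in forrelation (Aaronson and Ambainis, 2018). The analysis borrows four ideas: cutting parse trees (Valiant et al., 1983), comparing entropy with the number of mixture components (Wyner, 1975), random subproducts (Erdős and Rényi, 1965), and the small discrepancy of interleaved products (Gowers and Viola, 2019).

**Theory of MDMs.** Chen et al. (2025) and Zhao and Cai (2026) bound the error of parallel unmasking for a given predictor. End-to-end guarantees are known under latent tree structure (Wu and Cai, 2026) and under conditional mixing (Sheriff, 2026).

### 1.3 Notation

The vocabulary $\mathbb V$ has size $V$, and $u$ denotes the uniform distribution on the space at hand. The total correlation $\mathsf{TC}(p)$ is the KL divergence from $p$ to the product of its marginals. We write $\|\cdot\|$ for the Euclidean and operator norms. Constants $C,C_0,C_1,\dots$ are universal unless stated otherwise.

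## 2 Preliminaries

### 2.1 Hidden Markov trees and probabilistic circuits

Let $\mathcal T$ be a tree on $[L]$ with root $o$, parent map $\mathrm{pa}$ and child sets $\mathrm{ch}(i)$. A $J$-state *hidden Markov tree* (HMT) on $\mathcal T$ is a distribution
$$q(x)=\sum_{z\in[J]^L}\nu(z_o)\prod_{i\ne o}A_i(z_i,z_{\mathrm{pa}(i)})\prod_{i=1}^LB_i(x_i,z_i),$$
where $\nu$ is a distribution and $A_i,B_i$ are Markov kernels. The class $\mathcal M_{J,R}$ consists of mixtures of $R$ such models, each on its own tree. For a class $\mathcal F$, put $\mathsf{Proj}_{\mathcal F}(p):=\inf_{q\in\mathcal F}D_{\rm KL}(p\|q)$, and write $\mathsf{Proj}_{J,R}$ when $\mathcal F=\mathcal M_{J,R}$.

A *probabilistic circuit* is a directed acyclic graph of gates, each having a set of positions as its *scope*. There are three types of gate.

- An input gate is a nonnegative function of one token, or a nonnegative constant with empty scope.
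- A product gate multiplies two children with disjoint scopes, and its scope is their union.
- A sum gate is a nonnegative linear combination of any number of children that all have its scope.

The circuit represents $q$ if its output has scope $[L]$ and is proportional to $q$. Its size is the number of gates. An HMT has a circuit of size $O(LJ)$, obtained by multiplying in a fixed order in the recursion
$$\alpha_i(z)=B_i(x_i,z)\prod_{j\in\mathrm{ch}(i)}\sum_{z'}A_j(z',z)\alpha_j(z'),\qquad q(x)=\sum_z\nu(z)\alpha_o(z).\tag{1}$$

### 2.2 Masked diffusion models

We use the sampler, masked cross-entropy loss and sparse transformers of Wu and Cai (2026, Section 2). Given a schedule $s=(s_1,\dots,s_T)$, the sampler draws a uniform ordered partition $S$ of $[L]$ with these sizes. It fills in one part per step, drawing the tokens independently from the predictor. Let $p_{Y\mid S}$ be the output law, and let $\varepsilon_{\sf parall}(p^\star;s)$ be the expected KL error when the predictor is exact. For the empirical risk minimizer (ERM) on $n$ samples, their Theorem 2 gives
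$$\mathbb E\,D_{\rm KL}(p^\star\|p_{Y\mid S})\lesssim\varepsilon_{\sf parall}(p^\star;s)+s_{\max}\mathsf{Proj}_{J,R}(p^\star)+\widetilde O\Big(\frac{LR[LJ(J+V)+J^3]}{n}\Big).\tag{2}$$

## 3 Problem setup: structure across cuts

We consider a weak and a strong local condition. The upper bound assumes the weak one, and the lower bound holds under the strong one.

**Definition 1 (Rank along a tree).** A distribution $p$ has *rank at most $r$ along $\mathcal T$* if, for each edge of $\mathcal T$ with sides $A$ and $A^c$, the matrix $p(x_A,x_{A^c})$ has rank at most $r$. Let $\mathcal R^\Delta_{r,R}$ be the class of mixtures of $R$ such distributions, each along its own tree with at most $\Delta$ children per vertex. The *chain* is the tree $1-2-\cdots-L$, for which $\Delta=1$.

**Definition 2 (Local hidden states).** A distribution $p$ is *$k$-locally $r$-state* if, whenever $j\le k$ cuts split $x$ into consecutive segments $x^{(0)},\dots,x^{(j)}$, there are nonnegative functions $f_0,\dots,f_j$ with
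$$p(x)=\sum_{z\in[r]^j}f_0(x^{(0)},z_1)\,f_1(z_1,x^{(1)},z_2)\cdots f_j(z_j,x^{(j)}).$$

For $k=1$, this says that each prefix is independent of its suffix given some $r$-valued variable. It implies rank at most $r$ along the chain. An $r$-state HMM satisfies Definition 2 for every $k$.

## 4 Main results: the cost of global hidden states

### 4.1 Approximation by mixtures of hidden Markov trees

Our first result turns low rank into hidden states. It is proved in Appendix A.

**Theorem 1 (Upper bound).** *Let $r\ge3$ and $0<\varepsilon\le L/2$. Suppose $p$ has rank at most $r$ along a tree with at most $\Delta$ children per vertex. Then there is an HMT $q$ on that tree with*
$$J\le V\,(C_1L/\varepsilon)^{\Delta(r-2)/2}$$
*states such that $q(x)\ge e^{-\varepsilon}p(x)$ for all $x$.*

Since the bound is pointwise, it passes to mixtures. With this many states, $\mathsf{Proj}_{J,R}(p^\star)\le\mathsf{Proj}_{\mathcal R^\Delta_{r,R}}(p^\star)+\varepsilon$ for every $p^\star$.

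Our main result, proved in Section 5, is a matching lower bound.

**Theorem 2 (Lower bound).** *Let $r\ge3$, $k\ge1$ and $M\ge2$, and put $\kappa:=(r-1)^{-2k-1}$. There are a vocabulary of size $V<8r^2$ and a length*
$$L_0\le C_2\,r^{2k+11}M\log^4M$$
*with the following property. For all integers $N\ge1$ and $L\ge NL_0$, some $k$-locally $r$-state distribution $p$ on $\mathbb V^L$ has $N\kappa/2\le\mathsf{TC}(p)\le N\kappa$ and satisfies*
$$D_{\rm KL}(p\|q)\ge0.99\,\mathsf{TC}(p),\qquad\mathsf{TV}(p,q)\ge1-e^{-\mathsf{TC}(p)/10}\tag{3}$$
*for every $q$ of either of the following kinds:*

*(i) $q\in\mathcal M_{J,R}$ with $J\le M^{(r-2)/2}$ and $R\le e^M$;*

*(ii) $q$ is represented by a probabilistic circuit of size at most $M^{r/2}$.*

The product of the marginals already has error $\mathsf{TC}(p)$. Hence (3) says that these models do almost no better than treating the tokens as independent.

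**Corollary 1 (Optimal number of states).** *Fix $r\ge3$, $k\ge1$ and $V\ge8r^2$. Let $1\le\varepsilon\le L/2$ and $R\le e^{\sqrt{L/\varepsilon}}$. Let $J^\star$ be the least $J$ such that $\mathsf{Proj}_{J,R}(p)\le\varepsilon$ for all $p$ of rank at most $r$ along the chain. Then*
$$c\,\Big(\frac{L/\varepsilon}{\log^4(L/\varepsilon)}\Big)^{(r-2)/2}\le J^\star\le C\,(L/\varepsilon)^{(r-2)/2},$$
*where $c,C>0$ depend only on $(r,k,V)$. The same bounds hold if $p$ ranges only over $k$-locally $r$-state distributions.*

We record three consequences.

- **A scaling law.** For long sequences, the worst-case error per token decays as $\widetilde\Theta(J^{-2/(r-2)})$. For any fixed total error $\varepsilon>0$, the number of states is $\widetilde\Theta(L^{(r-2)/2})$.
- **Optimal circuit size.** At fixed error, Theorem 1 and (1) give circuits of size $O(L^{r/2})$ for rank $r$ along the chain. Theorem 2(ii) shows that this is optimal up to logarithmic factors.
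- **Growing rank.** Take $k=1$, $M=2$ and $N=\lceil200/\kappa\rceil$. Then $L=r^{O(1)}$, yet every circuit within total variation $0.99$ of $p$ has more than $2^{r/2}$ gates.

### 4.2 End-to-end sampling guarantees

Theorem 2 limits what (2) can certify. The transformer itself is not subject to this limit, because it can subtract. The next result follows from the estimation tools of Wu and Cai and a routine simulation; see Appendix C.

**Theorem 3 (Sampling error under low rank).** *Let $n,L,V\ge3$, $r\ge2$ and $R,\Delta\ge1$. There is a sparse transformer class, depending only on these parameters, whose ERM satisfies*
$$\mathbb E\,D_{\rm KL}(p^\star\|p_{Y\mid S})\lesssim\varepsilon_{\sf parall}(p^\star;s)+s_{\max}\mathsf{Proj}_{\mathcal R^\Delta_{r,R}}(p^\star)+\frac{(LVR\,r^\Delta\log n)^{C_3}}{n}$$
*for every $p^\star$ and every schedule $s$ used for both training and sampling.*

To compare the two guarantees, fix $r$ and let $p^\star$ come from Theorem 2 with $k=1$, $N=\lceil3/\kappa\rceil$ and $M=L^{1-o(1)}$. Then $3/2\le\mathsf{TC}(p^\star)\le4$. For $T\gtrsim\log L$, some schedule has $\varepsilon_{\sf parall}\le6\log(eL)\mathsf{TC}(p^\star)/T$ (Chen et al., 2025; Wu and Cai, 2026, Lemma 18). For $\varepsilon\le1$, Theorem 3 therefore gives error $\varepsilon$ with $O(\varepsilon^{-1}\log L)$ steps and $(Lr)^{O(1)}\widetilde O(1/\varepsilon)$ samples. In contrast, the right side of (2) exceeds one for every choice of $(J,R)$ until $n\ge L^{r-o(1)}$.

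## 5 Analysis

In the hard distribution, each token rotates a unit vector in $\mathbb R^{r-1}$. A model with $J$ states can track the vector only to angular precision about $J^{-1/(r-2)}$. Each rounding shrinks its mean by the square of that angle, so the signal disappears after about $J^{2/(r-2)}$ roundings. The proof must also handle models that visit the tokens out of order, and here we use the noncommutativity of the rotations.

### 5.1 Construction

Put $d:=r-1$ and $\gamma:=d^{-k}\le1/2$, so that $\kappa=\gamma^2/d$.

**Tokens.** Let $\Pi$ be the cyclic shift on $\mathbb R^d$. Take a Sylvester–Hadamard matrix of order $d'\in[d,2d)$, and let $D_b$ be the diagonal matrix formed by the first $d$ entries of its row $b$. A token is a tuple
$$v=(\epsilon,j,b,a)\in\{\pm1\}\times[d]\times[d']\times\{0,1\},$$
so $V<8d^2$. Set $U(v):=\epsilon\,\Pi^jD_b$. The Hadamard columns are orthogonal, so a uniform token satisfies
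$$\mathbb E[U_{ij}U_{i'j'}]=d^{-1}\mathbf 1\{i=i',\,j=j'\}.\tag{4}$$

**Parameters.** Define
$$\rho:=\frac{e^{-6}}{3\sqrt M},\qquad\Lambda:=(d-1)\log\frac1{3\rho},\qquad w:=\Big\lceil4d\log_2\frac1\rho\Big\rceil,\qquad\ell:=\lceil8w\Lambda^2\rceil,$$
$$\sigma:=4\ell\log V,\qquad\eta:=\frac\kappa{400},\qquad m_0:=\Big\lceil\frac{2(\Lambda\rho^{-2}+\sigma^2)}\eta\Big\rceil,\qquad L_0:=3\ell m_0.$$
Then $\ell=O(d^3\log^3M)$ and $m_0=O(d^{2k+8}M\log M)$, which gives the stated bound on $L_0$. Moreover,
$$M^{(r-2)/2}\le e^{\Lambda-6},\qquad m_0\ge M.\tag{5}$$

**Rotations.** Let $O_{t,0},O_{t,1}$ be orthogonal matrices, periodic in $t$ with period $w$. For a token $v$ with last coordinate $a$, put $g_t(v):=O_{t,a}U(v)$. For an interval $I$, let $G_I:=\prod_{t\in I}g_t(x_t)$, multiplied in increasing order of $t$. A *period* is an interval $\{iw+1,\dots,(i+1)w\}$. We fix matrices as in the following lemma, proved in Appendix B.1.

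**Lemma 1 (Spreading).** *The matrices $O_{t,a}$ can be chosen so that $u(\|G_Iy-y'\|\le\rho)\le e^{-\Lambda}$ for every period $I$ and all unit vectors $y,y'$.*

**The distribution.** On $\mathbb V^{L_0}$, define
$$\Phi(x):=e_1^\top G_{[L_0]}\,e_1,\qquad p_0(x):=u(x)\big(1+\gamma\Phi(x)\big).$$
We have $|\Phi|\le1$, and flipping the sign $\epsilon$ of any token negates $\Phi$. Thus $\Phi$ is symmetric under $u$, and $p_0$ is a distribution with uniform marginals.

Identity (4) is preserved under multiplication by an independent orthogonal matrix on either side. It therefore holds for every $G_I$, and in particular $\mathbb E_u\Phi^2=1/d$. For $|y|\le1$, the even part of $(1+y)\log(1+y)$ lies between $y^2/2$ and $y^2$. Hence
$$\kappa/2\le\mathsf{TC}(p_0)=D_{\rm KL}(p_0\|u)\le\kappa.\tag{6}$$
Finally, $p$ consists of $N$ independent consecutive copies of $p_0$, followed by independent uniform tokens.

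### 5.2 Two propositions

A *block product* is a distribution together with a partition of its positions into independent blocks with sizes in $[\ell,3\ell)$. The blocks need not be intervals.

The first proposition writes the competing models as mixtures of few block products.

**Proposition 1 (Block decomposition).** *Let $I\subseteq[L]$ with $|I|\ge\ell$. Let $q'$ be the law of $X_I$ under $q$, conditioned on the values of some tokens outside $I$. Then $q'$ is a mixture of block products. For each $m$, the number of components with $m$ blocks is at most $RJ^m$ if $q\in\mathcal M_{J,R}$, and at most $\binom\Gamma m$ if $q$ has a circuit of size $\Gamma$.*

The second shows that a block product can correlate with $\Phi$ only by concentrating on a very small set.

**Proposition 2 (Correlation forces concentration).** *Every block product $\mu$ on $\mathbb V^{L_0}$ with $m$ blocks satisfies at least one of the following:*

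*(a) $|\mathbb E_\mu\Phi|\le\eta$;*

*(b) some set $\mathcal E_\mu$ has $\mu(\mathcal E_\mu)\ge1-\eta$ and $u(\mathcal E_\mu)\le e^{-m(\Lambda-4)}$.*

They are proved in Appendices B.2 and B.3.

### 5.3 Proof of Theorem 2

**Local hidden states.** Let $v_1,\dots,v_r\in\mathbb R^d$ be the unit vertices of a regular simplex. For uniform $z\in[r]$, we have $\mathbb Ev_z=0$ and $\mathbb Ev_zv_z^\top=I_d/d$. Suppose that $j$ cuts, with $1\le j\le k$, split $[L_0]$ into segments with products $G_0,\dots,G_j$. For independent uniform $z_1,\dots,z_j$,
$$1+\gamma\Phi=\mathbb E_z\Big[\big(1+d^{j-k}e_1^\top G_0v_{z_1}\big)\prod_{i=1}^{j-1}\big(1+v_{z_i}^\top G_iv_{z_{i+1}}\big)\cdot\big(1+v_{z_j}^\top G_je_1\big)\Big].$$
Indeed, on expanding the product, every term other than the constant and the full product contains some $v_{z_i}$ exactly once and has mean zero. All the factors are nonnegative, so $p_0$ is $k$-locally $r$-state. The same holds for $p$: factor each copy at its own cuts, and use a constant hidden variable at any other cut.

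**An exceptional set.** Let $q$ be as in (i) or (ii). Let $q'$ be its conditional law on the positions of one copy, given the earlier tokens. Every component in Proposition 1 has $m>m_0$ blocks. By (5), both $RJ^m$ and $\binom\Gamma m\le(e\Gamma/m)^m$ are at most $e^{m(\Lambda-5)}$ in the respective cases. Let $\mathcal E$ be the union of the sets $\mathcal E_\mu$ over components of type (b). Then
$$u(\mathcal E)\le\sum_{m>m_0}e^{-m}\le\eta^2,\qquad p_0(\mathcal E)\le\tfrac32\eta^2.$$

**KL divergence for one copy.** Let $F=1+\gamma\Phi$ off $\mathcal E$ and $F=1/2$ on $\mathcal E$, so that $F\le1+\gamma\Phi$. Components of type (a) have $\mathbb E_\mu F\le1+\eta$, and those of type (b) have $\mathbb E_\mu F\le1/2+\eta$. The Donsker–Varadhan inequality and (6) give
$$D_{\rm KL}(p_0\|q')\ge\mathbb E_{p_0}\log F-\log\mathbb E_{q'}F\ge\mathsf{TC}(p_0)-p_0(\mathcal E)\log3-\eta\ge0.99\,\mathsf{TC}(p_0).\tag{7}$$

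**Affinity for one copy.** Let $H:=1+\gamma\Phi/2$. The same two cases give $\mathbb E_{q'}[H\mathbf 1_{\mathcal E^c}]\le1+\eta$. By the symmetry of $\Phi$,
$$\mathbb E_{p_0}[1/H]=2-\mathbb E_u[1/H]=2-\mathbb E_u\frac1{1-\gamma^2\Phi^2/4}\le1-\frac\kappa4.$$
Applying Cauchy–Schwarz on $\mathcal E$ and on its complement yields
$$\sum_x\sqrt{p_0(x)q'(x)}\le\sqrt{p_0(\mathcal E)}+\sqrt{(1+\eta)(1-\kappa/4)}\le1-\frac\kappa{10}.\tag{8}$$

**Combining the copies.** We have $\mathsf{TC}(p)=N\,\mathsf{TC}(p_0)$. Bounds (7) and (8) hold for every value of the earlier tokens that has positive probability under $q$. If some value has probability zero, then $D_{\rm KL}(p\|q)=\infty$. Otherwise, the chain rule and (7) give the first bound in (3).

Summing out the copies from last to first and using (8) gives $\sum_x\sqrt{p(x)q(x)}\le e^{-N\kappa/10}$. Since $1-\mathsf{TV}(p,q)\le\sum_x\sqrt{p(x)q(x)}$ and $\mathsf{TC}(p)\le N\kappa$, the second bound follows. ∎

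## 6 Discussion

For sequences of fixed rank $r$, a global hidden-state description costs $L^{(r-2)/2}$ states in the worst case, up to logarithmic factors. The number of hidden states can thus greatly overstate the statistical difficulty of training an MDM.

Three questions remain. First, our bounds match in the exponent when the rank condition holds along a chain. When it holds along a branching tree, we do not know whether the factor $\Delta$ in Theorem 1 is needed. Second, Corollary 1 leaves a logarithmic gap and does not determine the dependence on $\varepsilon$ as $\varepsilon\to0$. Third, we have not optimized the polynomial in Theorem 3. A sharper analysis might bring it close to the parameter count $RLVr^{\Delta+1}$.

## A Proofs of Theorem 1 and Corollary 1

We use the following theorem of Naszódi et al. (2020). For a convex body $K\subset\mathbb R^j$ with centroid $c$ and for $0<\delta<1/2$, there is a polytope $K'$ with at most $C_0^j\delta^{-(j-1)/2}$ vertices such that
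$$(1-\delta)K+\delta c\subseteq K'\subseteq K.$$
For $j\le r-1$ and $r\ge3$, the number of vertices is at most $J_0:=\lfloor(C/\delta)^{(r-2)/2}\rfloor$.

**Lemma 2 (One cut).** *Let $P(a,y)$ be a joint distribution whose matrix has rank at most $r$. There are a Markov kernel $Q(a\mid z)$ and a joint distribution $P'(z,y)$, with $z$ taking at most $J_0$ values, such that each row of $P'$ lies in the row space of $P$ and*
$$\sum_zQ(a\mid z)P'(z,y)\ge(1-\delta)P(a,y).$$

*Proof.* The convex hull $K$ of the conditional laws $P(\cdot\mid a)$ has affine dimension at most $r-1$. Let $\xi_z$ be the vertices of $K'$, taking $K'=K$ if $K$ is a point. Write
$$(1-\delta)P(\cdot\mid a)+\delta c=\sum_z\lambda(z\mid a)\,\xi_z$$
as a convex combination. Put $\pi(z):=\sum_aP(a)\lambda(z\mid a)$, and discard the values with $\pi(z)=0$. Take $Q(a\mid z):=P(a)\lambda(z\mid a)/\pi(z)$ and $P'(z,y):=\pi(z)\xi_z(y)$. The left side of the claim equals $(1-\delta)P(a,y)+\delta P(a)c(y)$. ∎

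**Proof of Theorem 1.** Let $\delta:=\varepsilon/(2L)$. We delete nonroot leaves one at a time. Throughout, we maintain a distribution on variables attached to the remaining vertices, with rank at most $r$ across each remaining edge. Initially this distribution is $p$.

When $i$ becomes a leaf, its variables are $a_i=(x_i,(z_j)_{j\in\mathrm{ch}(i)})$. Apply Lemma 2 with $a=a_i$ and with $y$ the other variables. This gives a kernel $Q_i$ and a new distribution in which $z_i$ replaces $a_i$. Attach $z_i$ to $\mathrm{pa}(i)$ and delete $i$. The new distribution is obtained by a linear map acting only on $a_i$. Since $i$ and $\mathrm{pa}(i)$ lie on the same side of every remaining edge, no rank increases.

At the end we have a law $\nu$ for $a_o$. Chaining the inequalities from Lemma 2 gives
$$q(x):=\sum_z\nu(a_o)\prod_{i\ne o}Q_i(a_i\mid z_i)\ge(1-\delta)^{L-1}p(x)\ge e^{-\varepsilon}p(x).$$
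This is an HMT with hidden state $a_i$ at vertex $i$, because $z_i$ is a coordinate of $a_{\mathrm{pa}(i)}$ and $x_i$ is a coordinate of $a_i$. It has at most $VJ_0^\Delta$ states. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1 with $\Delta=1$. For the lower bound, we may assume that $L/\varepsilon$ is large, by decreasing $c$. Apply Theorem 2 with $N=\lceil3\varepsilon/\kappa\rceil$ and $M=c'(L/\varepsilon)/\log^4(L/\varepsilon)$. For small $c'=c'(r,k)$, we have $NL_0\le L$. We also have $R\le e^M$ and $0.99\,\mathsf{TC}(p)>\varepsilon$.

Additional tokens do not help. Mapping each of them to a fixed original token preserves $\mathcal M_{J,R}$, leaves $p$ unchanged, and does not increase KL divergence. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 1

By periodicity, it suffices to treat $I=[w]$. Draw the $2w$ matrices $O_{t,a}$ independently from Haar measure. If $x$ and $x'$ differ in the last coordinate of some token, then $G_I(x)$ contains a Haar factor absent from $G_I(x')$. The two products are then independent and Haar distributed.

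Fix unit vectors $y,y'$, and let $Y:=u(\|G_Iy-y'\|\le3\rho)$. A spherical cap of chordal radius $s\le1$ has measure at most $s^{d-1}/2$. Therefore $\mathbb EY\le(3\rho)^{d-1}/2$, while $\operatorname{Var}Y\le2^{-w}$. Chebyshev's inequality gives
$$\mathbb P\big(Y>(3\rho)^{d-1}\big)\le4\cdot2^{-w}(3\rho)^{2-2d}.$$
Take a $\rho$-net of the sphere with at most $(3/\rho)^d$ points. The probability that some pair of net points fails is at most $36\rho^{2-4d}2^{-w}\le36\rho^2<1$. Fix matrices for which none fails. Replacing arbitrary $y,y'$ by nearby net points changes $\|G_Iy-y'\|$ by at most $2\rho$. Since $(3\rho)^{d-1}=e^{-\Lambda}$, the lemma follows. ∎

### B.2 Proof of Proposition 1

Consider first a circuit. Evaluate the input gates of conditioned tokens at their values. Replace the input gates of the other tokens outside $I$ by their sums over $\mathbb V$. The output is now proportional to $q'$. We regard all gates with empty scope as constants.

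A *parse tree* starts at the output and contains one child of each of its sum gates and both children of each of its product gates. Its value is the product of its weights and inputs. The output is the sum of the values of all parse trees. A gate with nonempty scope occurs at most once in a parse tree.

Assign loads in a parse tree from the bottom up. A token input has load one, and a constant has load zero. The load of any other gate is the total load of its unmarked children, and the gate is *marked* if this load is at least $\ell$. A marked gate has load less than $2\ell$.

Cut the parse tree just above each marked gate. This leaves one piece per marked gate, containing at least $\ell$ and fewer than $2\ell$ tokens. It also leaves a possibly empty top piece with fewer than $\ell$ tokens.

Now group the parse trees by their set $\mathcal A$ of marked gates. One marked gate lies below another exactly when its scope is a proper subset of the other's. Hence $\mathcal A$ determines the tokens in each piece and how the pieces are attached. Loads are computed within pieces, so pieces from different parse trees in the group can be combined freely, and the result stays in the group.

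The group is therefore a Cartesian product of sets of pieces. Its total value is a product of nonnegative functions of disjoint sets of tokens. Merge the top piece's tokens into any other block and normalize, discarding groups of value zero. This gives a block product with $|\mathcal A|$ blocks. There are at most $\binom\Gamma m$ choices of $\mathcal A$ with $|\mathcal A|=m$.

For the circuit (1) of an HMT, all parse trees have the same shape. Each node of the shape is occupied by one of at most $J$ gates, and which nodes are marked depends only on the shape. There are thus at most $J^m$ choices of $\mathcal A$. For $q\in\mathcal M_{J,R}$, apply this to each of the $R$ trees. ∎

### B.3 Proof of Proposition 2

We need one estimate for blocks that contain a period and another for scattered blocks.

**Lemma 3 (Contraction).** *For any law $\nu$ of the tokens in a period $I$,*
$$\|\mathbb E_\nu G_I\|\le1-\frac{\rho^2}{2\Lambda}\big(\Lambda-1-D_{\rm KL}(\nu\|u)\big).$$

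*Proof.* Choose unit vectors with $\langle y',\mathbb E_\nu G_Iy\rangle=\|\mathbb E_\nu G_I\|$, and let $E:=\{\|G_Iy-y'\|\le\rho\}$. By data processing and Lemma 1, $D_{\rm KL}(\nu\|u)\ge\nu(E)\Lambda-\log2$. The claim follows from
$$\|\mathbb E_\nu G_I\|=1-\tfrac12\mathbb E_\nu\|G_Iy-y'\|^2\le1-\tfrac12\rho^2\big(1-\nu(E)\big).\qquad∎$$

**Lemma 4 (Interleaving).** *Suppose $A\subseteq[L_0]$ separates exactly $\beta$ adjacent pairs of positions. For all functions $f(x_A)$ and $f'(x_{A^c})$,*
$$|\mathbb E_u[ff'\Phi]|\le d^{-(\beta+1)/2}\|f\|_{L^2(u)}\|f'\|_{L^2(u)}.$$

*Proof.* Let $G_0,\dots,G_\beta$ be the products over the maximal intervals of $A$ and $A^c$, in order. By (4), the entries of each $\sqrt d\,G_j$ are orthonormal in $L^2(u)$. With $i_0=i_{\beta+1}=1$,
$$\Phi=d^{-(\beta+1)/2}\sum_{\mathbf i\in[d]^\beta}\prod_{j=0}^\beta\sqrt d\,(G_j)_{i_ji_{j+1}}=d^{-(\beta+1)/2}\sum_{\mathbf i}\phi_{\mathbf i}(x_A)\,\psi_{\mathbf i}(x_{A^c}),$$
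where $\phi_{\mathbf i}$ and $\psi_{\mathbf i}$ collect the factors on the two sides. Each of $i_1,\dots,i_\beta$ occurs on both sides, so both families are orthonormal. Cauchy–Schwarz and Bessel's inequality complete the proof. ∎

Now write $\mu=\bigotimes_b\mu_b$, and put $t_b:=D_{\rm KL}(\mu_b\|u)$ and $t:=\sum_bt_b$. Recall that $m>m_0$. A block has at most $V^{3\ell}$ configurations, so
$$\mu_b\big(-\log\mu_b>3\ell\log V+s\big)\le e^{-s}\qquad(s\ge0).$$
Hence, under $\mu$, the variables $\log(\mu_b/u)$ are independent, with means $t_b$ and variances at most $(3\ell\log V+\sqrt2)^2\le\sigma^2$. Call a block *good* if it contains a period. There are three cases.

**Case 1: $t>m(\Lambda-3)$.** Let $\mathcal E_\mu:=\{\log(\mu/u)>m(\Lambda-4)\}$. Then $u(\mathcal E_\mu)\le e^{-m(\Lambda-4)}$. Chebyshev's inequality gives $\mu(\mathcal E_\mu^c)\le\sigma^2/m\le\eta$. Thus (b) holds.

**Case 2: $t\le m(\Lambda-3)$ and at least $m(1-1/\Lambda)$ blocks are good.** Choose a period $I_b$ in each good block, and let $Y_b$ denote the other tokens of that block. Condition on all tokens outside the chosen periods. The matrices $G_{I_b}$ are then independent, and the factors of $\Phi$ between them are fixed orthogonal matrices. Since the $Y_b$ are also independent,
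$$|\mathbb E_\mu\Phi|\le\prod_{b\text{ good}}\mathbb E\,\big\|\mathbb E[G_{I_b}\mid Y_b]\big\|.$$
By the chain rule, the conditional law of $X_{I_b}$ given $Y_b$ has average divergence at most $t_b$ from uniform. Also,
$$\sum_{b\text{ good}}(\Lambda-1-t_b)\ge m(\Lambda-2)-t\ge m.$$
Lemma 3 now gives
$$|\mathbb E_\mu\Phi|\le\exp\Big(-\frac{\rho^2m}{2\Lambda}\Big)\le\frac{2\Lambda}{\rho^2m}\le\eta.$$

**Case 3: $t\le m(\Lambda-3)$ and more than $m/\Lambda$ blocks are not good.** A block that is not good contains no interval of length $2w$. The partition therefore has at least
$$\frac m\Lambda\cdot\frac\ell{2w}\ge4m\Lambda$$
maximal intervals, so at least $4m\Lambda-1$ adjacent pairs lie in different blocks. A random two-coloring of the blocks separates half of these pairs on average. Hence some union $A$ of blocks has $\beta+1\ge2m\Lambda$ in Lemma 4.

Write $\mu/u=f(x_A)f'(x_{A^c})$, where $f$ and $f'$ are the densities of the two sides, and split $t=t_A+t_{A^c}$ accordingly. Set $f$ to zero where it exceeds $e^{t_A+m}$, and set $f'$ to zero where it exceeds $e^{t_{A^c}+m}$. By Chebyshev's inequality, this removes $\mu$-mass at most $\sigma^2/m$. The truncated functions have squared $L^2(u)$ norms at most $e^{t_A+m}$ and $e^{t_{A^c}+m}$. Since $|\Phi|\le1$ and $d\ge2$, Lemma 4 gives
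$$|\mathbb E_\mu\Phi|\le\frac{\sigma^2}m+2^{-m\Lambda}e^{t/2+m}\le\frac{\sigma^2}m+e^{-m/2}\le\frac{\sigma^2+2}m\le\eta.$$

Thus (a) holds in Cases 2 and 3. ∎

## C Proof of Theorem 3

Let $\mathcal L(\theta)$ be the excess masked cross-entropy per token. For a distribution $q$, let $\tilde q$ be obtained by resampling each token uniformly with probability $1/n$. We use four facts from Wu and Cai (2026), with the logits clipped to $[-\log(nV),0]$.

1. *(Appendix B.)* $\mathbb E_SD_{\rm KL}(p^\star\|p_{Y\mid S})=\varepsilon_{\sf parall}(p^\star;s)+L\mathcal L(\theta)$.
2. *(Proposition 1.)* If $L$, $V$ and all architectural budgets of a class $\Theta$ are at most $Q$, its ERM satisfies $\mathbb E\mathcal L(\widehat\theta)\lesssim\inf_\Theta\mathcal L+Q^{O(1)}n^{-1}\log n$.
3. *(Lemmas 6 and 7.)* The conditional log probabilities of $\tilde q$ lie in $[-\log(nV),0]$. If some member of $\Theta$ computes them within $1/n$ at every masked position of every context, then $\inf_\Theta\mathcal L\le(s_{\max}/L)D_{\rm KL}(p^\star\|q)+(2s_{\max}+2)/n$.
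4. *(Lemma 12.)* A ReLU network can be applied to every row by transformer blocks whose budgets are polynomial in its size and weights.

It remains to meet the hypothesis of fact 3 for every $q\in\mathcal R^\Delta_{r,R}$, with budgets polynomial in $LVR\,r^\Delta\log n$.

**A bounded signed representation.** Resampling acts linearly on single tokens, so $\tilde q\in\mathcal R^\Delta_{r,R}$. Consider one of its components $h$. For a nonroot vertex $i$, let $\mathcal U_i$ be the span of the slices of $h$, viewed as functions of the tokens in the subtree of $i$. Then $\dim\mathcal U_i\le r$. Slicing further shows that
$$\mathcal U_i\subseteq\mathbb R^{\mathbb V}\otimes\bigotimes_{j\in\mathrm{ch}(i)}\mathcal U_j,$$
and $h$ itself lies in the corresponding space at the root. Expand in orthonormal bases of these spaces. Since $\|h\|\le1$, we obtain
$$h(x)=\sum_z\prod_{i=1}^LT_i\big(x_i,z_i,z_{\mathrm{ch}(i)}\big),\qquad|T_i|\le1,$$
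where each $z_i$ takes at most $r$ values and $z_o$ takes one.

**Finite precision.** Each context probability of $\tilde q$ is at least $(nV)^{-L}$. It is a sum of at most $R(Vr)^L$ products of $L+1$ numbers in $[-1,1]$. Rounding the tensor entries and mixture weights to $O(L\log(nVrR))$ bits therefore changes it by a relative amount of at most $1/(8n)$.

Contracting each tree from the leaves evaluates the rounded expression exactly in polynomial time. Taking a ratio and a logarithm then gives each required logit within $1/n$. Thus a Boolean circuit of polynomial size, with a size bound uniform in $q$, maps the one-hot encodings of the context and position to the binary digits of the logits. The identity $\mathrm{NAND}(a,b)=\mathrm{ReLU}(2-a-b)-\mathrm{ReLU}(1-a-b)$ and a final linear layer turn it into a ReLU network with polynomial size and weights.

**Implementation.** Embed each row as a token indicator, a position indicator and a constant. One feed-forward layer computes the indicators of all position–token pairs, using $ab=\mathrm{ReLU}(a+b-1)$ for bits. A sigmoid attention head with zero query and key matrices gives every row the weight $1/(2L)$. With its value matrix scaled by $2L$, it copies the full one-hot context into each row. Fact 4 then applies the ReLU network above.

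Facts 1–3 and an infimum over $q$ complete the proof. ∎
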